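\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\tos}{\stackrel{*}{\to}}
\newcommand{\froms}{\stackrel{*}{\gets}}
\newcommand{\conv}{\stackrel{*}{\leftrightarrow}}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\Items}{items}
\DeclareMathOperator{\Parts}{parts}
\DeclareMathOperator{\Atoms}{atoms}

\begin{document}

\title[On the Existence of Reduction-Preserving Completions]
{On the Existence of Reduction-Preserving Completions modulo
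Associativity and Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reduction-preserving completion of Aoto and Toyama looks for a finite
terminating system that is Church-Rosser modulo a reversible one, without
changing the reduction relation. We determine when such a pair exists for a
left-linear system that is convergent modulo any combination of associativity
and commutativity axioms over a finite signature. It exists if and only if
the left-hand sides satisfy a cut condition, which can be tested in
polynomial time. If all associative symbols are commutative, this condition
also describes exactly when the abstract completion procedure has a
successful run. If the Church-Rosser property is required only for ground
terms, the pair always exists. Thus ground normal forms of every such system
can be computed by a finite terminating left-linear system over the same
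signature, with syntactic matching only. This fails in general if termination
modulo the axioms is required or if left-linearity is dropped.
\end{abstract}

\maketitle

\section{Introduction}

Term rewriting systems (TRSs for short) with associativity and commutativity
rules are usually handled by matching and unification modulo these rules
\cite{JK86,PS81}. For left-linear TRSs, Huet \cite{Hue80} showed how to work
with ordinary rewriting and ordinary critical pairs instead, under the
assumption of termination modulo the equations. Aoto and Toyama \cite{AT12}
gave criteria that weaken this assumption, in the extreme case to plain
termination. They also gave a completion procedure which adds and replaces
rules, leaving the reduction relation unchanged, until a criterion applies.

That procedure was proved sound and evaluated by experiments. In this paper
we ask for which inputs the system it searches for exists at all. The
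question owes its content to two features of \cite{AT12}. Since the reduction
relation is preserved, the normal forms are prescribed by the input. Since
termination modulo the equations is not required, one may add rules that
merely rearrange a term, in order to bring the scattered parts of a redex
together. The following examples show the issue.

\begin{exa}\label{ex:intro}
Let $+$ be associative and commutative. The rules $\mathsf0+y\to y$ and
$\mathsf s(x)+y\to\mathsf s(x+y)$ are completed in \cite{AT12} by adding
their mirror images. Consider instead
\[ \cR_1=\{\mathsf a+\mathsf b\to\mathsf c\}. \]
A completed system has to rewrite all of the terms
$\mathsf a+(x_1+(\cdots+(x_n+\mathsf b)\cdots))$, and for large $n$ no rule
sees both $\mathsf a$ and $\mathsf b$. One may try to move $\mathsf a$
downward by $\mathsf a+(x+y)\to x+(\mathsf a+y)$, but this rule loops for
$x=\mathsf a$. We will show that every attempt fails.
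\end{exa}

\begin{exa}
On ground terms over $\{\mathsf a,\mathsf b,\mathsf c,+\}$ the difficulty with
$\cR_1$ disappears. Finitely many terminating rules sort every sum into a
list $\mathsf a^i\mathsf b^j\mathsf c^k$, in which $\mathsf a$ and $\mathsf b$
are neighbours. Sorting is of no use, however, for
\[ \cR_2=\{\mathsf g(x\cdot(\mathsf a\cdot y))\to\mathsf c\}, \]
where $\cdot$ is only associative. Here the brackets must be moved so that an
$\mathsf a$ from the middle of a long product comes close to $\mathsf g$. We
will show that finitely many terminating rebracketing rules can expose a
redex of any given left-linear TRS in all reducible ground terms.
\end{exa}

Let $\cE$ be any combination of associativity and commutativity axioms over a
finite signature, and let $\cR$ be left-linear and convergent modulo $\cE$.
Our results are the following.
\begin{enumerate}[(1)]
\item $\cR$ has a completion, in a sense that presupposes no particular
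confluence criterion, if and only if it satisfies a cut condition. The
condition is decidable in polynomial time (Theorem~\ref{thm:open}).
\item If every associative symbol is commutative, the abstract procedure of
\cite{AT12} has a successful run whenever $\cR$ has a completion. Huet's
criterion then suffices (Corollary~\ref{cor:AC}).
\item On ground terms $\cR$ always has a completion, over the same signature
(Theorem~\ref{thm:ground}). For this it is essential to give up termination
modulo $\cE$ (Example~\ref{ex:modulo}).
\end{enumerate}

Section 2 translates the existence of a completion into a problem about
exposing redexes. Section 3 solves this problem for arbitrary terms.
Section 4 solves it for ground terms and compares the results with earlier
work.

\section{Completions and exposed redexes}

After fixing notation (subsection 1), we define completions and relate them
to exposing pairs (subsection 2). We then collect the facts about linear
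matching that are needed later (subsection 3).

\subsection{Preliminaries}

We use the standard notions of term rewriting \cite{BN98}. The signature
$\cF$ is finite and contains a constant. A TRS is a finite set of rules
$l\to r$ over $\cF$ such that $l$ is not a variable and every variable of $r$
occurs in $l$. A term $t$ \emph{contains} $l$ if a subterm of $t$ is a
syntactic instance of $l$. The \emph{distance} of two positions is their
distance in the term tree.

A TRS $\cP$ is \emph{reversible} if ${\to_\cP}\subseteq{\froms_\cP}$. Two TRSs
are \emph{reduction equivalent} if they have the same relation $\tos$. A TRS
$\cS$ is \emph{Church-Rosser modulo} $\cP$ if
${\conv_{\cS\cup\cP}}\subseteq{\tos_\cS}\circ{\conv_\cP}\circ{\froms_\cS}$.

Fix a TRS $\cR$ and a reversible TRS $\cE$, and write $\sim$ for $\conv_\cE$.
Let
\[ \Red=\{\,t\mid t\sim u\to_\cR v\text{ for some }u,v\,\}. \]
This set is closed under $\sim$, substitutions and contexts. The TRS $\cR$ is
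\emph{normalizing modulo} $\cE$ if every term has an $(\cR\cup\cE)$-reduct
outside $\Red$. It is \emph{terminating modulo} $\cE$ if
${\to_\cR}\circ{\sim}$ is well-founded, and \emph{convergent modulo} $\cE$ if
moreover $\cR\cup\cE$ is confluent.

The abstract procedure of \cite[Definition 4.4]{AT12} starts from
$\langle\cR\cup\cE,\emptyset\rangle$ and transforms pairs
$\langle\cS,\cP\rangle$ by three inference rules.
\begin{itemize}
\item \emph{Partition} redistributes the rules of $\cS\cup\cP$ so that the
second component is reversible.
\item \emph{Replacement} changes a rule $l\to r$ of $\cS$ into $l\to r'$,
where $r\conv_\cP r'$.
\item \emph{Addition} inserts a rule $l\to r$ with
$l\conv_\cP\circ\tos_\cS r$ into $\cS$.
\end{itemize}
We call a derivation \emph{successful} if its last pair satisfies one of the
confluence criteria of \cite[Section 3]{AT12}. One of these is Huet's
criterion \cite[Proposition 3.13]{AT12}. It requires that $\cS$ is left-linear
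and terminating modulo $\cP$, that
$u\tos_\cS\circ\conv_\cP\circ\froms_\cS v$ for each critical peak
$u\gets_\cS\circ\to_\cS v$, and that
$u\stackrel{+}{\to}_\cS\circ\conv_\cP\circ\froms_\cS v$ for each critical peak
$u\leftrightarrow_\cP\circ\to_\cS v$.

\subsection{Completions and exposing pairs}

\begin{defi}[completion]
A \emph{completion} of $\cR$ is a pair $\langle\cS,\cP\rangle$ of TRSs such
that $\cS\cup\cP$ is reduction equivalent to $\cR\cup\cE$, $\cP$ is
reversible, and $\cS$ is terminating and Church-Rosser modulo $\cP$. For a
\emph{ground completion}, the Church-Rosser property is required only of the
relations restricted to ground terms.
\end{defi}

Every successful derivation ends in a completion. Indeed, the inference rules
preserve reduction equivalence and reversibility \cite[proof of
Theorem 4.5]{AT12}. Each of the criteria requires at least termination of
$\cS$, and is proved by showing that $\cS$ is Church-Rosser modulo $\cP$. Our
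definition does not ask that $\cS$ be left-linear or derivable by the
inference rules. Negative results therefore also cover other criteria for
Church-Rosser modulo, and procedures that delete rules.

\begin{defi}[exposing pair]
Let $\cT$ be a terminating TRS with $l\sim r$ for all $l\to r\in\cT$, and let
$L$ be a finite subset of $\Red$. The pair $(\cT,L)$ is \emph{exposing}
(\emph{ground exposing}) if every $\cT$-normal term (ground term) in $\Red$
contains a member of $L$.
\end{defi}

\begin{lem}\label{lem:toexp}
Let $\cR$ be normalizing modulo $\cE$. If $\langle\cS,\cP\rangle$ is a
(ground) completion, then there is a (ground) exposing pair $(\cT,L)$ with
$\cT\subseteq\cS$.
\end{lem}

\begin{proof}
Let $\cT=\{l\to r\in\cS\mid l\sim r\}$, and let $L$ consist of the left-hand
sides of the other rules of $\cS$. Such a rule satisfies
$l\tos_{\cR\cup\cE}r$ and $l\not\sim r$, so $L\subseteq\Red$. It remains to
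show that no (ground) term $t\in\Red$ is $\cS$-normal. Choose $u\notin\Red$
with $t\tos_{\cR\cup\cE}u$. If $t$ were $\cS$-normal, we would have
$u\tos_\cS\circ\conv_\cP t$, and hence $u\tos_{\cR\cup\cE}t$. As $u\notin\Red$,
this gives $u\sim t$, contradicting $t\in\Red$.
\end{proof}

\begin{lem}\label{lem:fromexp}
Let $\cR$ be terminating modulo $\cE$, let $\cR\cup\cE$ be (ground) confluent,
and let $(\cT,L)$ be (ground) exposing. For $l\in L$ choose $r_l$ with
$l\sim\circ\to_\cR r_l$, and put
\[ \cS=\cR\cup\cT\cup\{\,l\to r_l\mid l\in L\,\}. \]
Then $\langle\cS,\cE\rangle$ is a (ground) completion. It is derived by one
Partition step followed by Addition steps.
\end{lem}

\begin{proof}
Partition yields $\langle\cR,\cE\rangle$, and every further rule meets the
side condition of Addition. An $\cS$-sequence has only finitely many steps
outside $\cT$, by termination modulo $\cE$. Since $\cT$ terminates, so does
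$\cS$. Let $s,t$ be convertible (ground) terms with $\cS$-normal forms
$\hat s,\hat t$. The pair is (ground) exposing, so $\hat s,\hat t\notin\Red$.
They have a common $(\cR\cup\cE)$-reduct, which they can reach only by
$\cE$-steps. Hence $\hat s\sim\hat t$.
\end{proof}

\subsection{Matching linear patterns}

From now on, unless stated otherwise, $\cR$ is left-linear, and $\cE$ consists
of both orientations of associativity for some binary symbols and of
commutativity for some binary symbols. An associative symbol is an
\emph{AC-symbol} if it is commutative and an \emph{A-symbol} otherwise.

For associative $f$, we write $f[t_1,\dots,t_n]$ ($n\ge2$) for any bracketing
of $t_1,\dots,t_n$ by $f$. We regard a maximal connected set of occurrences of
$f$ as a single \emph{node}. Its \emph{arguments} are the subterms
$t_1,\dots,t_n$ directly below it, and its bracketing is its \emph{$f$-tree}.
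An occurrence of any other function symbol is a node by itself. Variables are
not nodes. Two terms are related by $\sim$ exactly when their trees of nodes
and variables agree up to permuting the arguments of commutative symbols.

We say that $p$ \emph{matches} $t$, written $p\preceq t$, if $t\sim p\sigma$
for some $\sigma$. The \emph{patterns} of $\cR$ are its left-hand sides $l$
and, when the root $f$ of $l$ is associative, the extensions $f(x,l)$,
$f(l,y)$ and $f(x,f(l,y))$ with fresh $x,y$ (cf.\ \cite{PS81}). A
\emph{subpattern} is the subterm at a node of a pattern. Let $N\ge2$ be least
such that no associative node of a pattern has more than $N$ arguments.

\begin{lem}\label{lem:match}
Let $p$ be a linear term whose root node has symbol $f$ and arguments
$p_1,\dots,p_m$.
\begin{enumerate}[\rm(1)]
\item If $f$ is not associative, then $p\preceq t$ iff $t=f(t_1,\dots,t_m)$
and $p_j\preceq t_j$ for all $j$, where $t_1,t_2$ may first be exchanged if
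$f$ is commutative.
\item If $f$ is associative, then $p\preceq t$ iff the root node of $t$ has
symbol $f$ and arguments $t_1,\dots,t_n$, and there is a surjection
$h:\{1,\dots,n\}\to\{1,\dots,m\}$, monotone if $f$ is an A-symbol, such that
for each non-variable $p_j$ the set $h^{-1}(j)$ is a singleton $\{i\}$ with
$p_j\preceq t_i$.
\item A term is in $\Red$ iff a pattern matches the subterm at one of its
nodes.
\end{enumerate}
\end{lem}

\begin{proof}
In an instance of $p$, a non-variable $p_j$ yields one argument of the root
node. A variable $p_j$ yields one argument or, if $f$ is associative, several.
By linearity the $p_j$ are instantiated independently. This gives (1) and (2).
For (3), suppose $t\sim C[l\sigma]$. The node of $C[l\sigma]$ that includes the
root of $l\sigma$ is matched by $l$ or by an extension of $l$, and so is the
corresponding node of $t$. The converse holds since all patterns are in
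$\Red$.
\end{proof}

A match thus assigns to the nodes of the pattern a connected set of nodes of
the term, their \emph{images}. Moreover, membership in $\Red$ does not depend
on the names of variables or on their repetitions. We therefore write $*$ for
a variable that occurs nowhere else. We write $*^k$ for a list of $k$ such
variables, and $\Omega$ for $*^N$. Greek letters $\alpha,\beta,\gamma$ denote
lists of arguments.

\begin{lem}[pumping]\label{lem:pump}
Let $t_k=C[f[\alpha,*^k,\gamma]]$, where the displayed $f$ is a node. If
$t_k\in\Red$ for some $k\ge1$, then $t_{k'}\in\Red$ for all $k'\ge N$.
\end{lem}

\begin{proof}
Up to $\sim$, the term $t_{k+1}$ is an instance of $t_k$. So it suffices to
pass from $t_{k+1}$ to $t_k$ for $k\ge N$. Suppose a subpattern matches the
displayed node of $t_{k+1}$ through $h$. Two of the $k+1$ variables have the
same value under $h$, and deleting one of them leaves a match. By
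Lemma~\ref{lem:match}, every match of a pattern in $t_{k+1}$ thus gives one in
$t_k$.
\end{proof}

\section{Completion on arbitrary terms}

We introduce the cut condition (subsection 1) and show that it is necessary
(subsection 2) and sufficient (subsection 3) for an exposing pair to exist.
The resulting criterion and some examples follow (subsection 4).

\subsection{The cut condition}

A variable under an associative symbol can be instantiated by a long product
of variables. This may pull a redex apart, and the cut condition asks that one
of the resulting pieces be reducible by itself.

\begin{defi}[cuts]
A \emph{cut} of a linear term $t$ at a node with symbol $f$ is a
representation of one of the following kinds.
\begin{enumerate}[(1)]
\item $f$ is an AC-symbol and $t\sim C[f[*,u_1,\dots,u_m]]$. Here we let
$\alpha$ and $\gamma$ be empty, and $\beta_i=u_i$ for $1\le i\le m$.
\item $f$ is an A-symbol and $t\sim C[f[\alpha,*,\beta_1,*,\gamma]]$. Here
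$m=1$.
\end{enumerate}
In both cases the displayed list is the list of all arguments of the node. The
\emph{pieces} of the cut are the \emph{outer} piece
$C[f[\alpha,\Omega,\gamma]]$ and the \emph{inner} pieces
$f[\Omega,\beta_i,\Omega]$ for $1\le i\le m$. The TRS $\cR$ is
\emph{cut-closed} if every cut of every pattern has a piece in $\Red$.
\end{defi}

For an AC-symbol, Lemma~\ref{lem:pump} allows us to replace an inner piece by
$f[\Omega,u_i]$. The condition extends from patterns to all reducible linear
terms.

\begin{lem}\label{lem:transfer}
If $\cR$ is cut-closed, then every cut of every linear term $t\in\Red$ has a
piece in $\Red$.
\end{lem}

\begin{proof}
Let the cut be at the node $v$, and fix a match of a pattern $p$ in $t$.
Suppose first that $v$ is not an image. Then the images lie either inside one
argument of $v$, which occurs in some piece, or inside $C$. In the latter case
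the match persists in the outer piece.

Now let $v$ be the image of a node $w$ of $p$, with surjection $h$. If we
replace the subterms at $w$ and $v$ by $f$-rooted terms $w'\preceq v'$,
keeping the pattern linear, the match persists by Lemma~\ref{lem:match}. Note
that $h$ sends variable arguments to variable arguments.
\begin{enumerate}[(1)]
\item Let $f$ be an AC-symbol. Then $w$ has a variable argument, so we can cut
$p$ at $w$. Up to $\sim$, the outer piece of $t$ contains the outer piece of
$p$, and also every inner piece of $p$ whose arguments are all variables. Any
other inner piece of $p$ comes from a non-variable argument of $w$, and it
matches the inner piece of $t$ selected by $h$.
\item Let $f$ be an A-symbol. If $h$ sends the two displayed variables to the
same argument of $w$, then $p$ still matches in the outer piece of $t$.
Otherwise cut $p$ at the two variables to which they are sent. Up to $\sim$,
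the outer and inner pieces of $t$ contain those of $p$, since all further
arguments sent to these two variables are absorbed by the lists $\Omega$.
\end{enumerate}
Whenever we have cut $p$, one of its pieces is in $\Red$. Hence so is a piece
of $t$.
\end{proof}

\subsection{Necessity}

The idea is to normalize a term with many copies of each piece. They cannot
all be close to one another. Replacing most of them by variables leaves a
normal form in which the remaining pieces are far apart.

\begin{lem}\label{lem:nec}
If there is an exposing pair, then $\cR$ is cut-closed.
\end{lem}

\begin{proof}
Let $(\cT,L)$ be exposing. Replacing each member of $L$ by its linearization,
we may assume that all of them are linear. Let $d$ bound the lengths of their
positions. Consider a cut of a pattern $p$. For large $M$, take renamed copies
$\beta_i^1,\dots,\beta_i^M$ of each $\beta_i$, and let $q$ be a $\cT$-normal
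form of
\[ C[f[\alpha,*,\beta_1^1,*,\beta_1^2,*,\dots,*,\beta_m^M,*,\gamma]]. \]
Since $\cT$-steps preserve $\sim$, we have $q=C'[w]$ with $C'\sim C$, where the
arguments of $w$ correspond up to $\sim$ to the displayed ones. If $f$ is an
A-symbol, they appear in the same order.

The $f$-tree of $w$ is binary. The number of arguments within distance $2d$ of
a given position of that tree is therefore bounded independently of $M$. For
large $M$ we can thus choose, one after another, a copy of each $\beta_i$ whose
arguments have distance more than $2d$ from
\begin{itemize}
\item the root of $w$ and the arguments in $\alpha$ and $\gamma$, and
\item the arguments of the other chosen copies.
\end{itemize}
Replace the arguments of all remaining copies by fresh variables, and call the
result $q'=C'[w']$. The normal form $q$ is an instance of $q'$, so $q'$ is
$\cT$-normal. Also $p\preceq q'$, so $q'\in\Red$. Hence $q'$ contains some
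$l\in L$.

Let $X$ be the set of positions occupied by the function symbols of $l$. It is
connected and has diameter at most $2d$. Replace by a fresh variable each
argument of $w'$ that does not meet $X$. The result $q''=C'[w'']$ still
contains $l$, as $l$ is linear.

Suppose $X$ meets the chosen copy of $\beta_i$. By the distance conditions, $X$
lies inside $w'$ and meets neither $\alpha$, $\gamma$ nor another chosen copy.
So $w''\in\Red$, and $w''$ matches $f[*^k,\beta_i,*^{k'}]$ for some
$k,k'\ge1$. By Lemma~\ref{lem:pump} the $i$-th inner piece is in $\Red$.

Suppose $X$ meets no chosen copy. Then $q''\in\Red$ matches
$C[f[\alpha,*^k,\gamma]]$ for some $k\ge1$. By Lemma~\ref{lem:pump} the outer
piece is in $\Red$.
\end{proof}

\subsection{Sufficiency}

For AC-symbols no rearrangement will be needed. For an A-symbol we need a
bracketing that keeps neighbouring arguments close to each other and both ends
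close to the root. Let $\cZ$ consist of the following two rules for each
A-symbol, written $\cdot$\,:
\[
((x\cdot y)\cdot z)\cdot w\to(x\cdot(y\cdot z))\cdot w,\qquad
x\cdot(y\cdot(z\cdot w))\to x\cdot((y\cdot z)\cdot w).
\]

\begin{lem}\label{lem:Z}
$\cZ$ is terminating.
\end{lem}

\begin{proof}
A step preserves the root symbol and the size of the redex and of both its
immediate subterms. Hence an infinite sequence from a non-terminating term of
least size has infinitely many root steps. For $t=t_1\cdot t_2$, let $\mu(t)$
be the size of the left child of $t_1$ plus the size of the right child of
$t_2$. Here a summand is counted only if the corresponding $t_i$ has root
$\cdot$\,. Root steps decrease $\mu$ and all other steps preserve it, which is
a contradiction.
\end{proof}

\begin{lem}\label{lem:suff}
If $\cR$ is cut-closed, then one can compute a finite set $L$ of linear terms
such that $(\cZ,L)$ is exposing.
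\end{lem}

\begin{proof}
Let $t\in\Red$ be $\cZ$-normal. Among the linear terms of $\Red$ contained in
$t$, which include the linearization of $t$, choose $s$ with the fewest
function symbols. Then $s$ is $\cZ$-normal. It is \emph{minimal}: no proper
subterm of $s$ is in $\Red$, and replacing a non-variable subterm of $s$ by a
fresh variable leads out of $\Red$. We give a computable bound on the size of
$s$. The linear terms of $\Red$ within this bound, taken up to renaming, can
then serve as $L$.

By minimality a pattern $p$ matches $s$ at the root, and every node of $s$ is
an image. So $s$ has no more nodes than $p$, and each associative node has at
most $N$ non-variable arguments. It remains to bound the number $n$ of all
arguments of such a node $v$. Let $f$ be its symbol.
\begin{enumerate}[(1)]
\item Let $f$ be an AC-symbol, and suppose $n\ge N+2$. Then $v$ has a variable
argument, so we can cut $s$ at $v$ and apply Lemma~\ref{lem:transfer}. Call an
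occurrence of $f$ in the $f$-tree a \emph{cherry} if both its children are
arguments. Replacing a cherry by a variable leaves $n-1\ge N+1$ arguments.

If the outer piece $C[f[\Omega]]$ is in $\Red$, we may replace any cherry and
stay in $\Red$. If $f[\Omega,u]\in\Red$ for an argument $u$, we may replace any
cherry of which $u$ is not a child. If there is no such cherry, then the
$f$-tree has just one cherry. In that case a child of its root has $n-1$
arguments, including $u$, and so is in $\Red$. Each case contradicts
minimality. Hence $n\le N+1$.

\item Let $f$ be an A-symbol. Since $s$ is $\cZ$-normal, an $f$ that is a left
child in the $f$-tree has an argument as its left child, and symmetrically for
right children. So the $f$-tree consists of its root and at most two chains
$w_1,\dots,w_k$, where $w_{i+1}$ is a child of $w_i$. For $i<k$ the other child
of $w_i$ is an argument, and these arguments lie alternately on the left and
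on the right.

Suppose the arguments at $w_i,\dots,w_{j-1}$ are variables, where
$j=i+2N\le k$. Let $\beta$ be the list of arguments below $w_j$, so that the
subterm at $w_i$ is $f[\Omega,\beta,\Omega]$. Cut $s$ at the two variables
next to $\beta$. The inner piece is, up to $\sim$ and renaming, a proper
subterm of $s$. If the outer piece is in $\Red$, then by Lemma~\ref{lem:pump}
so is the term obtained from $s$ by replacing the subterm at $w_j$ by a
variable. By minimality neither piece is in $\Red$, contradicting
Lemma~\ref{lem:transfer}.

Thus the arguments at $w_1,\dots,w_{k-1}$ include at most $N$ non-variables
and no $2N$ consecutive variables. Hence $k\le2N(N+1)$ and
$n\le4N(N+1)+2$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Existence criterion and examples}

\begin{thm}[existence of a completion]\label{thm:open}
Let $\cE$ be any combination of associativity and commutativity axioms, and
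let $\cR$ be left-linear.
\begin{enumerate}[\rm(1)]
\item If $\cR$ is normalizing modulo $\cE$ and has a completion, then $\cR$ is
cut-closed.
\item If $\cR$ is convergent modulo $\cE$ and cut-closed, then one can compute
a completion $\langle\cS,\cE\rangle$ with $\cS$ left-linear. It is derivable
by Partition and Addition.
\item Whether $\cR$ is cut-closed is decidable in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
(1) follows from Lemmas~\ref{lem:toexp} and~\ref{lem:nec}, and (2) from
Lemmas~\ref{lem:suff} and~\ref{lem:fromexp}.

For (3), up to $\sim$ and renaming there is at most one cut for each AC-node of
a pattern, and one for each pair of variable arguments of an A-node. So there
are polynomially many pieces, each of polynomial size. Their membership in
$\Red$ is decided bottom-up by Lemma~\ref{lem:match}. At an A-node, the
existence of $h$ is decided by dynamic programming over prefixes. At an
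AC-node, it is decided by a bipartite matching of the non-variable $p_j$ and a
count of the remaining arguments, as in \cite{BKN87}.
\end{proof}

\begin{cor}[completeness of the abstract procedure]\label{cor:AC}
Suppose every associative symbol is commutative. Let $\cR$ be left-linear and
terminating modulo $\cE$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\cR$ has a completion.
\item There is a successful derivation from
$\langle\cR\cup\cE,\emptyset\rangle$.
\item Some derivation from $\langle\cR\cup\cE,\emptyset\rangle$ ends in a pair
that satisfies Huet's criterion.
\item $\cR\cup\cE$ is confluent and $\cR$ is cut-closed.
\end{enumerate}
\end{cor}

\begin{proof}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are clear from Section 2.
If $\langle\cS,\cP\rangle$ is a completion, then $\cS\cup\cP$ is confluent by
reversibility of $\cP$. Together with Theorem~\ref{thm:open}(1), this gives
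(a)$\Rightarrow$(d).

Assume (d), and let $\cS$ be obtained from Lemmas~\ref{lem:suff}
and~\ref{lem:fromexp}. Here $\cZ=\emptyset$, so $\cS$ terminates modulo $\cE$
and every term of $\Red$ is $\cS$-reducible. The two ends of any critical peak
have $\sim$-related $\cS$-normal forms. If $u\leftrightarrow_\cE\circ\to_\cS v$,
then $u\in\Red$, so normalizing $u$ takes at least one step. This is (c).
\end{proof}

\begin{exa}
The addition rules of Example~\ref{ex:intro} are cut-closed, because every cut
has an inner piece $\Omega+\mathsf0$ or $\Omega+\mathsf s(x)$. For $\cR_1$, the
pattern $*+\mathsf a+\mathsf b$ has the pieces $+[\Omega]$, $\Omega+\mathsf a$
and $\Omega+\mathsf b$. None of them is in $\Red$, so $\cR_1$ has no
completion. Neither has $\cR_2$, whose pieces are $\mathsf g(\cdot[\Omega])$
and $\cdot[\Omega,\mathsf a,\Omega]$.
\end{exa}

\begin{exa}
Let $\cdot$ be an A-symbol and
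\[ \cR_3=\{\mathsf a\cdot\mathsf a\to\mathsf a,\quad
\mathsf g(\mathsf b\cdot(x\cdot\mathsf b))\to\mathsf c\}. \]
This TRS is convergent modulo associativity. Only the pattern
$\cdot[*,\mathsf a,\mathsf a,*]$ has a cut, and its inner piece is in $\Red$.
So $\cR_3$ has a completion. Simply orienting associativity would not produce
one, since either orientation moves one $\mathsf b$ arbitrarily far from
$\mathsf g$.
\end{exa}

\begin{rem}\label{rem:open}
In the presence of A-symbols, Theorem~\ref{thm:open}(2) provides a derivable
completion. We do not claim that it satisfies one of the critical pair
conditions of \cite{AT12}, and we do not know whether (a) implies (b) in that
case.
\end{rem}

\section{Completion on ground terms}

Lemma~\ref{lem:nec} depends on replacing subterms of a normal form by
variables. We now show that no obstruction remains on ground terms. We
introduce a way of grouping long products (subsection 1), turn it into rewrite
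rules (subsection 2) and derive the theorem (subsection 3). We then show that
its hypotheses matter (subsection 4) and discuss related works (subsection 5).

\subsection{Blocks and types}

A match of a linear pattern in a long product is witnessed by a bounded number
of arguments. We will keep witnesses for all patterns near the root and pack
the other arguments into subterms. No new symbol is available to mark these
subterms, so we mark them by their bracketing.

For a ground term $t$, let $t|_d$ be the linear term obtained by replacing all
subterms at depth $d$ by fresh variables. The \emph{height} of a term is the
largest number of nodes on a branch. Let $H$ bound the heights of the
patterns. Let $W$ be the finite set of nonempty words of length at most $2N+1$
whose letters are subpatterns or $*$. Put
\[ K=3\bigl((2N+1)|W|+2\bigr),\qquad D=2KH. \]
The following notions are defined for each associative symbol separately. We
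write the symbol as $\cdot$\,, and all terms are ground.

\begin{defi}[blocks]
An \emph{atom} is a term whose root is not $\cdot$\,. A \emph{block} is a term
$(a\cdot b)\cdot u$ in which $a$ and $b$ are atoms. An \emph{item} is an atom
or a block.

If $t$ is an item, the list $\Items(t)$ consists of $t$ alone. Otherwise
$t=t_1\cdot t_2$, and $\Items(t)$ is the concatenation of $\Items(t_1)$ and
$\Items(t_2)$. The list of all atoms of which $t$ is the product is
$\Atoms(t)$.

For a block $t=(a\cdot b)\cdot u$, the list $\Parts(t)$ is $a,b,\Items(u)$. The
list $\Parts^2(t)$ is obtained from it by replacing each block by its parts.
The block $t$ is \emph{small} if $u$ has at most $K$ items.
\end{defi}

\begin{defi}[types]
A word $w_1\cdots w_m\in W$ \emph{fits} a list $e_1,\dots,e_n$ of items if
there is a monotone surjection $h:\{1,\dots,n\}\to\{1,\dots,m\}$ with the
following property. For each $w_j\ne*$, the set $h^{-1}(j)$ is a singleton
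$\{i\}$, the item $e_i$ is an atom, and $w_j\preceq e_i|_D$. The \emph{type} of
a list is the set of words that fit it.
\end{defi}

Note that the type does not change when a block in the list is replaced by
another block.

\begin{lem}\label{lem:mono}
For nonempty lists $\beta,\beta'$ of items,
$\type(\beta)\subseteq\type(\beta')$ implies
$\type(\alpha,\beta,\gamma)\subseteq\type(\alpha,\beta',\gamma)$. In
particular, $\type(\Parts(t))\subseteq\type(\Parts^2(t))$ for every block $t$.
\end{lem}

\begin{proof}
Let $w$ fit $\alpha,\beta,\gamma$ through $h$. Then $h$ maps $\beta$ onto a
factor of $w$. This factor belongs to $W$ and fits $\beta$, so it fits
$\beta'$ through some $h'$. Use $h'$ on $\beta'$ and $h$ elsewhere. A letter of
the factor other than $*$ has no preimage in $\alpha$ or $\gamma$, so the
resulting map is as required. For the last claim, note that only the word $*$
fits a single block, and that it fits every nonempty list.
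\end{proof}

A list of at least three items can be \emph{wrapped} into one block, as
follows. Replace each block $(a\cdot b)\cdot u$ in the list by the three terms
$a,b,u$. The resulting list $c_1,\dots,c_k$ begins with two atoms. Hence
$(c_1\cdot c_2)\cdot(c_3\cdot(c_4\cdots c_k))$ is a block, and it equals the
product of the original list modulo associativity.

\begin{lem}[regrouping]\label{lem:regroup}
Let $e_1,\dots,e_n$ be items such that $n\ge3$ and $e_1,e_2$ are atoms. By
wrapping some disjoint segments of this list and then bracketing the result,
one obtains a small block $t'$ with
$\type(e_1,\dots,e_n)\subseteq\type(\Parts(t'))$.
\end{lem}

\begin{proof}
For each word $w$ in the type, fix a map $h_w$ and mark one preimage of each
position of $w$. Mark also the indices $1$ and $2$. At most $K/3$ indices are
marked, and there are at most $K/3$ maximal unmarked segments. Wrap each such
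segment that has at least three items. This gives a list
$e_1,e_2,e'_3,\dots,e'_k$ with $3\le k\le K$.

Each $h_w$ sends all unmarked indices to letters $*$. Send each wrapped segment
to the value of $h_w$ at its first index. The new map is monotone, and it is
surjective because the marked items are kept. So $w$ fits the new list.

Put $t'=(e_1\cdot e_2)\cdot(e'_3\cdot(e'_4\cdots e'_k))$. An item is never a
product of two atoms, so none of the subterms
$e'_i\cdot(e'_{i+1}\cdots e'_k)$ is a block. Hence $\Parts(t')$ is exactly the
new list.
\end{proof}

\subsection{Rebracketing rules}

Consider the following two moves on ground terms with root $\cdot$\,.
\begin{description}
\item[Wrap] If $t$ is not a block and has more than $K$ but at most $2K$
items, wrap $\Items(t)$ into a block.
\item[Promote] If $t$ is a small block, all blocks in $\Parts(t)$ are small,
and $\type(\Parts^2(t))\ne\type(\Parts(t))$, apply Lemma~\ref{lem:regroup} to
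$\Parts^2(t)$.
\end{description}

Both moves are local. All items involved lie at depth at most $2K$. Whether a
term is an atom or a block depends only on its top three levels, and types
depend on an atom $e$ only through $e|_D$. Put $D'=2K+D+3$. If a move applies
to $t$, then it applies to every ground instance of $t|_{D'}$. We let the
choices in Lemma~\ref{lem:regroup} depend only on $t|_{D'}$. The move is then
an instance of a linear rule $t|_{D'}\to r$, where $r$ is obtained by
rebracketing the root node.

Let $\cT$ be the set of all these rules, for all associative symbols, up to
renaming. Since $\cF$ is finite, $\cT$ is finite and computable. Its root steps
on ground terms are exactly the moves above.

\begin{lem}\label{lem:Tterm}
$\cT$ is terminating.
\end{lem}

\begin{proof}
Otherwise there is a non-terminating ground term, as $\cF$ contains a constant.
Take one of least size and an infinite sequence from it. Steps preserve sizes
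and root symbols, so the sequence has infinitely many root steps. Let $\cdot$
be the root symbol. Each step either rewrites one member of the list of atoms
or leaves this list unchanged. The atoms terminate by minimality. Passing to a
tail of the sequence, we may assume that no atom is rewritten.

The remaining steps turn a block $(a\cdot b)\cdot u$ into a block. Indeed, both
moves produce blocks, and $a\cdot b$ is not a redex. So after the first root
step, every root step is a Promote step, and its result is a small block
$t=(a\cdot b)\cdot u$.

The subterms of $u$ strictly above its items are not blocks and have at most
$K$ items. Hence they are not redexes. A step below the root therefore takes
place within a block of $\Parts(t)$ and turns it into another block. It creates
no block above the items, because it does not change which of these subterms
and items are atoms or products of two atoms. Consequently the term remains a
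small block until the next root step, and the type of its parts stays the
same.

By Lemmas~\ref{lem:mono} and~\ref{lem:regroup}, each Promote step strictly
enlarges this type. This is impossible, since $W$ is finite.
\end{proof}

\begin{lem}\label{lem:top}
Let $t$ be a $\cT$-normal ground term with root $\cdot$\,. Then $t$ is a
bracketing of a list $\tau$ of items, all at depth at most $2K$ in $t$, such
that $\type(\Atoms(t))\subseteq\type(\tau)$.
\end{lem}

\begin{proof}
Every subterm of $t$ has at most $K$ items. Otherwise a smallest exception
would not be a block and would have at most $2K$ items, so Wrap would apply.
Hence every block $s$ in $t$ is small. Since Promote does not apply, we have
$\type(\Parts^2(s))=\type(\Parts(s))$. By induction on the size of $s$, using
Lemma~\ref{lem:mono} for the blocks in $\Parts(s)$, we obtain
\[ \type(\Atoms(s))\subseteq\type(\Parts^2(s))=\type(\Parts(s)). \]
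Let $\tau$ be $\Items(t)$ with each block replaced by its parts. The inclusion
follows from Lemma~\ref{lem:mono}. The items of $t$ lie at depth less than $K$,
and the parts of a small block lie at depth at most $K$ in that block.
\end{proof}

\begin{lem}\label{lem:visible}
Let $p$ be a subpattern of height at most $k$, and let $t$ be a $\cT$-normal
ground term. If $p\preceq t$, then $p\preceq t|_{2Kk}$.
\end{lem}

\begin{proof}
We may assume $k\le H$, and we use induction on $k$. If the root of $p$ is not
associative, the claim follows from Lemma~\ref{lem:match}(1) and the induction
hypothesis. Otherwise let $p=\cdot[p_1,\dots,p_m]$, and let $h$ be given by
Lemma~\ref{lem:match}(2).

For each $j$, mark one member of $\Atoms(t)$ that $h$ sends to $j$. Read the
list from left to right and form a word $w$. For the atom marked for $j$,
write $p_j$, or $*$ if $p_j$ is a variable. For each maximal unmarked segment,
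write one $*$. Then $w\in W$. Moreover $p\preceq\cdot[w]$: send each marked
position to its $j$, and each segment to the value of $h$ at its first member.

By the induction hypothesis, a non-variable $p_j$ matches $e|_D$ for its marked
atom $e$. So $w$ fits $\Atoms(t)$, and therefore $w$ fits the list $\tau$ of
Lemma~\ref{lem:top}. If this fit assigns the atom $e'$ to a letter $p_j$, then
$p_j\preceq e'$. By the induction hypothesis again,
$p_j\preceq e'|_{2K(k-1)}$. The members of $\tau$ lie at depth at most $2K$, so
$\cdot[w]\preceq t|_{2Kk}$. The claim follows.
\end{proof}

\subsection{Existence of ground completions}

\begin{thm}[ground completion]\label{thm:ground}
Let $\cE$ be any combination of associativity and commutativity axioms over a
finite signature, and let $\cR$ be left-linear.
\begin{enumerate}[\rm(1)]
\item One can compute a ground exposing pair $(\cT,L)$ in which all rules and
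terms are linear and the rules of $\cT$ follow from associativity alone.
\item If $\cR$ terminates modulo $\cE$ and $\cR\cup\cE$ is ground confluent,
then one can compute a ground completion $\langle\cS,\cE\rangle$ over the same
signature with $\cS$ left-linear. It is derivable by Partition and Addition.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\cT$ as above. It terminates by Lemma~\ref{lem:Tterm}. Let $L$ consist of
those terms $s|_D$, with $s$ ground, that belong to $\Red$. Up to renaming this
set is finite and computable. If a $\cT$-normal ground term $t$ is in $\Red$,
then a pattern matches a subterm $s$ of $t$. By Lemma~\ref{lem:visible} it
matches $s|_D$, so $t$ contains $s|_D\in L$. This proves (1), and (2) follows
by Lemma~\ref{lem:fromexp}.
\end{proof}

In (2), two ground terms are equal in the theory $\cR\cup\cE$ exactly when
their $\cS$-normal forms, computed with any strategy, are related by $\sim$.

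\begin{cor}
Let $G$ be a finite set of ground equations over a finite signature of free
symbols and AC-symbols. One can compute a terminating left-linear TRS $\cS$
over this signature such that two ground terms are equal in $G\cup\cE$ iff
their $\cS$-normal forms are related by $\sim$.
\end{cor}

\begin{proof}
By Narendran and Rusinowitch \cite{NR91}, one can compute finitely many ground
rules that are convergent modulo $\cE$ and, together with $\cE$, present the
same theory. Apply Theorem~\ref{thm:ground}.
\end{proof}

\begin{rem}
Suppose $\cF$ has a unary symbol $\mathsf v$ and a constant $\mathsf o$ that do
not occur in $\cR$. Encode the variable $x_i$ by $\mathsf v^i(\mathsf o)$. The
$(\cR\cup\cE)$-steps from a term over the other symbols correspond exactly to
those from its encoding. So a ground completion also computes the normal forms
of such terms with variables.
\end{rem}

\subsection{Examples}

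The next three examples show that Theorem~\ref{thm:ground} cannot be extended
in the obvious directions. They use Lemma~\ref{lem:toexp}, which was proved
for arbitrary $\cR$ and reversible $\cE$. Given a ground exposing pair
$(\cT,L)$, let $L'$ consist of $L$ and the left-hand sides of $\cT$, and let
$d$ bound the lengths of the positions in $L'$. Every ground term of $\Red$
contains a member of $L'$.

\begin{exa}[termination modulo $\cE$ cannot be kept]\label{ex:modulo}
Suppose $\cR_1$ had a ground completion with $\cS$ terminating modulo $\cE$.
Then the system $\cT\subseteq\cS$ of Lemma~\ref{lem:toexp} would be empty. Both
$\mathsf a$ and $\mathsf b$ occur in every member of $L\subseteq\Red$. So a
sufficiently long term
$\mathsf a+(\mathsf c+(\cdots+(\mathsf c+\mathsf b)\cdots))$ contains no member
of $L$, although it is in $\Red$.
\end{exa}

\begin{exa}[left-linearity is needed]
Let $\cF=\{\mathsf0,\mathsf s,+\}$ with an AC-symbol $+$. The TRS
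$\{x+x\to x\}$ is convergent modulo $\cE$, but it has no ground exposing pair
and hence no ground completion.

To see this, let $q$ be a $\cT$-normal form of the sum of the numerals
$\mathsf s^{(d+1)i}(\mathsf0)$ for $1\le i\le M$. As $q\notin\Red$, it contains
no member of $L'$. For large $M$, two summands have distance more than $2d$.
Replace one by a copy of the other. The result $q'$ is in $\Red$, so it
contains some $l\in L'$. This instance is not inside a numeral, since all
numerals of $q'$ occur in $q$. If $l$ were linear, it would have an instance at
the same position of $q$. So $l$ has a repeated variable, and $q'$ has two
equal disjoint subterms within depth $d$ below an occurrence of $+$. They are
not sums, since $q'$ has only one pair of equal summands. They are thus
numerals. Unequal summands differ by more than $d$, so these numerals come from
the two equal summands. But those are too far apart.
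\end{exa}

\begin{exa}[other reversible theories]
Let $\cF=\{\mathsf f,\mathsf g,\mathsf h,\mathsf a,\mathsf b\}$, and let $\cE$
consist of both orientations of
$\mathsf f(\mathsf g(x))\approx\mathsf g(\mathsf f(x))$. The linear TRS
\[ \{\mathsf h(\mathsf f(x))\to\mathsf h(x),\quad
\mathsf f(\mathsf a)\to\mathsf a\} \]
is convergent modulo $\cE$ but has no ground completion.

Indeed, in a $\cT$-normal form of $\mathsf{hg}^n\mathsf{fg}^n\mathsf b$, the
symbol $\mathsf f$ must lie within distance $d$ of $\mathsf h$. In a
$\cT$-normal form of $\mathsf g^n\mathsf{fg}^n\mathsf a$, it must lie within
distance $d$ of $\mathsf a$. Taking $n$ large, we find two rules of $\cT$ with
left-hand sides of the form $\mathsf g^i\mathsf{fg}^j(x)$. One moves
$\mathsf f$ upward by some $k>0$, and the other moves it downward by some
$k'>0$. In the middle of a long term, $k'$ steps with the first rule and $k$
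steps with the second form a cycle.
\end{exa}

\subsection{Related works}

The closest work besides \cite{AT12} is the study of left-linear completion by
Niederhauser, Hirokawa and Middeldorp \cite{NHM25}, which builds on
\cite{Hue80}. They point out by example that this kind of completion can be
forced to diverge modulo AC, and they show how to switch to completion with
AC-matching. Their procedure may change the reduction relation, and its
results terminate modulo the axioms. Our results differ in the following
points.
\begin{enumerate}[(1)]
\item For a given convergent left-linear input, Theorem~\ref{thm:open} is a
necessary and sufficient condition. Its negative half covers all terminating
systems, including those with rearranging or non-left-linear rules.
\item Theorem~\ref{thm:ground} removes AC-matching on ground terms also for
inputs that have no completion on arbitrary terms. By
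Example~\ref{ex:modulo}, this cannot be achieved under termination modulo AC.
\end{enumerate}

There are other ways to avoid matching modulo axioms. Dur\'an, Lucas and
Meseguer \cite{DLM09} remove commutativity, and in some cases associativity,
by adding variants of rules. Ordered rewriting \cite{MN90} treats AC on ground
terms, but its steps are guarded by comparisons of arbitrarily large
instances. Diekert \cite{Die86} presents finitely generated commutative
monoids by finite convergent string rewriting systems, for a suitable choice
of generators. Our rules are unconditional and use the given signature.
Finally, the idea of bracketing a word so that finite information about it is
available at bounded depth is reminiscent of Simon's factorization forests
\cite{Sim90}. We do not use that theorem. What we need is a bracketing that
local rules reach from every term and under every strategy.

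\section{Conclusion}

For left-linear TRSs convergent modulo associativity and commutativity axioms,
we have determined when a reduction-preserving completion exists. On arbitrary
terms the answer is the cut condition (Theorem~\ref{thm:open}). On ground
terms a completion always exists (Theorem~\ref{thm:ground}). When all
associative symbols are commutative, giving up termination modulo the axioms
thus makes no further input of this class completable on arbitrary terms,
while it makes all of them completable on ground terms.

The systems constructed in Section 4 are very large, and we have not tried to
minimize them. Their least possible size, and the question in
Remark~\ref{rem:open}, remain open.

\end{document}
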